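\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bs}{\setminus}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Hopf-Lax formula for nonconvex multiobjective costs with non-constant discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

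\begin{document}
\maketitle

\begin{abstract}
A multiobjective variational problem with non-constant discount is considered in the framework of set optimization. A Hopf-Lax formula for the value function is proved without convexity or smoothness of the Lagrangian or of the terminal cost: the infimum is generated by concatenations of a bounded number of explicit arcs. The optimal number of arcs is determined for every dimension of the state, every number of objectives and every discount factor.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\[
\inf_{y\in A(t,x)}\left(\int_t^T d_t(s)L(\dot y(s))\,ds+d_t(T)g(y(T))\right), \tag{$P$}
\]
where $A(t,x)$ is the set of arcs in $\RR^n$ starting from $x$ at time $t$ and $d_t$ is a discount factor. The Lagrangian $L$ and the terminal cost $g$ take values in $\RR^d$, which is ordered by a cone $C$. The infimum is taken in a complete lattice of sets (see \cite{Survey}), so the value $U(t,x)$ is a subset of $\RR^d$ which describes all the possible trade-offs between the objectives. In economic models, nonconvex costs come from economies of scale or from a choice between different technologies. Some efficient trade-offs may then fail to minimize any weighted sum of the objectives.

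The formula of Lax \cite{Lax} and Hopf \cite{Hopf} reduces a scalar, convex, undiscounted problem to a minimization over straight lines. Hamel and Visetti \cite{HV} extended it to convex vector-valued Lagrangians without discount. Rinc\'on-Zapatero \cite{RZ} treated a non-constant discount for one objective, with $L$ of class $C^2$, strictly convex and coercive, and $g$ Lipschitz.

The closest result to ours is the Hopf-Lax theorem of Visetti \cite[Section 5]{V}, which covers both the discount and several objectives. There the discount is continuous, every scalarization $L_\zeta=\zeta\cdot L$, with $\zeta\neq0$ in the dual cone $C^+$, is $C^2$, strictly convex and coercive, and $g$ is Lipschitz and convex. The conclusion is
\begin{equation}\label{Visetti}
U(t,x)=\sup_{\zeta\in C^+}\left(\inf_{p\in\RR^n}J_t(Y_{t,x,p,\zeta})+H^+(\zeta)\right),
\end{equation}
where $J_t$ is the set-valued cost, $H^+(\zeta)$ is a half-space and $Y_{t,x,p,\zeta}$ is the arc with velocity $(\nabla L_\zeta)^{-1}(p/d_t(s))$. The right-hand side is always a convex set, and \eqref{Visetti} can fail as soon as $g$ is not convex (Example~\ref{ex}).

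Nonconvex value sets have been studied by means of set-valued Hamilton-Jacobi equations in \cite{Guigue} and \cite{IZ}. These works characterize the value function, but do not reduce its computation to a finite dimensional problem. The Hopf-Lax representation in \cite{LCLD} concerns nonconvex Pareto fronts of static problems.

In the present paper all the convexity and smoothness assumptions are removed. Theorem~\ref{thm-HL} states that, if $L$ and $g$ are continuous and $L_\zeta$ is coercive for $\zeta$ in the interior of $C^+$, then
\[
U(t,x)=\inf_{Y\in\Y_N(t,x)}J_t(Y).
\]
Here $\Y_N(t,x)$ consists of the arcs made of $N$ consecutive pieces, each with a velocity of the form $\nabla L_\zeta^*(p/d_t(s))$, and $L_\zeta^*$ is the Fenchel conjugate. Let us call the discount \emph{diffuse} if all the level sets of $d_t$ have measure zero, as happens for exponential and hyperbolic discounts. The number of pieces is
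\begin{equation}\label{N}
N=\begin{cases}
n+d & \text{if $d_t$ is not diffuse,}\\
n+d-1 & \text{if $d_t$ is diffuse and $\min\{n,d\}\geq2$,}\\
n+1 & \text{if $d_t$ is diffuse and $\min\{n,d\}=1$.}
\end{cases}
\end{equation}
By Theorem~\ref{thm-sharp}, this number is optimal for every $n$, $d$, $C$ and $d_t$. So discounting can simplify the problem: for a scalar state and a strictly decreasing discount two pieces suffice for any number of objectives, while without discount $d+1$ pieces may be needed.

Under the hypotheses of \cite{V} on $L$, one piece is enough for an arbitrary $g$, and \eqref{Visetti} is recovered by taking closed convex hulls. At the price of one more real parameter, coercivity can be dropped too.

Our approach owes much to Olech \cite{Olech66,Olech67}, who proved the bang-bang principle for systems linear in the state by means of lexicographic maxima and piecewise extremal solutions. Lemmas~\ref{lmm-exit} and \ref{lmm-Olech} and the $L^1$ argument in Lemma~\ref{lmm-approx} are adaptations of his ideas, and the count $n+d$ is the one given by his method. The contributions of this paper are the resulting formula for $(P)$, the smaller bounds for diffuse discounts and the matching lower bounds.

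\section{Preliminaries}

We use the complete lattice approach to set optimization, for which we refer to \cite{Survey}.

Let $C\subset\RR^d$ be a closed, convex and pointed cone with nonempty interior, and set
\[
C^+=\{\zeta\in\RR^d\mid \zeta\cdot c\geq0\ \ \forall c\in C\},\qquad
H^+(\zeta)=\{z\in\RR^d\mid\zeta\cdot z\geq0\}.
\]
Then $\inte C^+$ is nonempty and does not contain $0$. We fix $c_0\in\inte C$ and $\zeta_0\in\inte C^+$ with $\zeta_0\cdot c_0=1$. Pointedness is not a restriction. If $C\neq\RR^d$ contains lines, one projects $L$, $g$ and $C$ onto the linear span of $C^+$, and $d$ becomes the dimension of this span.

We write $A\oplus B=\cl(A+B)$. The family $\F(\RR^d,C)=\{A\subseteq\RR^d\mid A=A\oplus C\}$, ordered by $\supseteq$, is a complete lattice in which
\[
\inf\mathcal A=\cl\bigcup_{A\in\mathcal A}A,\qquad \sup\mathcal A=\bigcap_{A\in\mathcal A}A .
\]
A set of arguments on which a function has the same infimum as on its whole domain is called an infimizer (see \cite{HL}).

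Let $Z\subset\RR^m$ be nonempty, compact and convex. We denote by $\sigma_Z$ its support function, by $\ext Z$ the set of its extreme points and by $\dir Z$ the linear span of $Z-Z$. For $r\in\RR^m$, the face $Z^r$ is the set of maximizers of $k\mapsto r\cdot k$ on $Z$. The following facts are standard (see \cite{Rock}).
\begin{itemize}
\item Every finite sublinear function is the support function of exactly one such set.
\item $Z^r=\partial\sigma_Z(r)$, and the support function of $Z^r$ is the directional derivative $\sigma_Z'(r;\cdot)$.
\item $\ext Z^r\subseteq\ext Z$ and $(Z_1+Z_2)^r=Z_1^r+Z_2^r$.
\end{itemize}
In particular, if $W$ is compact, $F:W\to\RR^m$ is continuous and $\varphi(r)=\max_{w\in W}r\cdot F(w)$, then
\begin{equation}\label{Danskin}
\partial\varphi(r)=\co\{F(w)\mid w\in W,\ r\cdot F(w)=\varphi(r)\}.
\end{equation}

We also need one finer property of convex functions.

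\begin{lemma}\label{lmm-lines}
Let $\varphi:\RR^n\times\RR\to\RR$ be convex. For almost every $p\in\RR^n$, there are at most countably many $\rho\in\RR$ such that $\varphi$ is not differentiable at $(p,\rho)$.
\end{lemma}

\begin{proof}
By \cite{AK}, the set where a convex function on $\RR^{n+1}$ is not differentiable is a countable union of sets of finite $n$-dimensional Hausdorff measure. By Eilenberg's inequality \cite[2.10.25]{Federer}, a set of finite $n$-dimensional Hausdorff measure meets almost every line $\{p\}\times\RR$ in finitely many points.
\end{proof}

\section{Variational problem with discount}

From now on $0\leq t<T$ and $x\in\RR^n$ are fixed. Given $L,g:\RR^n\to\RR^d$, we set $L_\zeta=\zeta\cdot L$ and $g_\zeta=\zeta\cdot g$. Unless otherwise stated, the hypotheses are the following:
\begin{itemize}
\item[(h1)] $L$ is continuous.
\item[(h2)] For every $\zeta\in\inte C^+$, $L_\zeta$ is coercive, that is, $L_\zeta(w)/|w|\to+\infty$ as $|w|\to\infty$.
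\item[(h3)] $d_t:[t,T]\to[a,1]$ is Borel measurable, where $a>0$.
\end{itemize}

Let $A(t,x)=\{y\in W^{1,1}([t,T],\RR^n)\mid y(t)=x\}$. As in \cite{V}, the cost and the value function are
\[
J_t(y)=\int_t^T\big(d_t(s)L(\dot y(s))+C\big)\,ds+d_t(T)g(y(T)),\qquad
U(t,x)=\inf_{y\in A(t,x)}J_t(y),
\]
with an Aumann integral (the set of integrals of the integrable selections). If $L(\dot y)$ is integrable, then $J_t(y)=I_t(y)+C$, where
\[
I_t(y)=\int_t^Td_t(s)L(\dot y(s))\,ds+d_t(T)g(y(T)).
\]
Otherwise $J_t(y)=\emptyset$. Indeed, for $\zeta\in\inte C^+$ the function $L_\zeta$ is bounded below, so the existence of an integrable selection makes $L_\zeta(\dot y)$ integrable, and these $\zeta$ span $\RR^d$.

Let $\Omega=\RR^n\times\inte C^+$. For $s\in[t,T]$, $w\in\RR^n$ and $q=(p,\zeta)\in\Omega$ we define
\[
f(s,w)=\big(w,-d_t(s)L(w)\big),\qquad
h(s,q)=\sup_{w\in\RR^n}q\cdot f(s,w)=d_t(s)L_\zeta^*\left(\frac{p}{d_t(s)}\right),
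\]
and we denote by $M(s,q)$ the set of points where the supremum is attained. The pair $q$ is called \emph{regular} if $M(s,q)$ is a singleton for almost every $s$.

\begin{lemma}\label{lmm-reg}
\begin{itemize}
\item[(i)] For every compact $Q\subset\Omega$ there is a closed ball $B$ such that $\emptyset\neq M(s,q)\subseteq B$ for all $s\in[t,T]$ and $q\in Q$.
\item[(ii)] $M(s,q)$ is a singleton if and only if $L_\zeta^*$ is differentiable at $p/d_t(s)$. In this case its element is
\[
w_q(s)=\nabla L_\zeta^*\left(\frac{p}{d_t(s)}\right).
\]
\item[(iii)] Almost every $q\in\Omega$ is regular.
\end{itemize}
\end{lemma}

\begin{proof}
Every point of $\inte C^+$ has a neighborhood which is a simplex with vertices in $\inte C^+$. Hence the limit in (h2) is locally uniform in $\zeta$. Comparison with $w=0$ gives (i). Consequently, near any given $q$ the supremum can be taken over a fixed ball, and (ii) follows from \eqref{Danskin}.

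The function $H(p,\zeta)=L_\zeta^*(p)$ is finite and convex on $\Omega$, and $h(s,q)=H(p,d_t(s)\zeta)$. By \eqref{Danskin}, $M(s,q)$ is a singleton exactly when $H$ is differentiable at $(p,d_t(s)\zeta)$. The pairs $(s,q)$ where this fails form a Borel set whose sections with $s$ fixed are negligible. Fubini's theorem gives (iii).
\end{proof}

For regular $q=(p,\zeta)$ the function $w_q$ is measurable and bounded, and it defines the arc
\[
Y_{t,x,p,\zeta}(s)=x+\int_t^s w_q(s')\,ds'.
\]
Under the hypotheses of \cite{V} one has $\nabla L_\zeta^*=(\nabla L_\zeta)^{-1}$, so these are the arcs which appear in \eqref{Visetti}.

For $m\geq1$, let $\Y_m(t,x)$ be the set of arcs $Y\in A(t,x)$ for which there exist times $t=s_0\leq\dots\leq s_m=T$ and regular pairs $q_1,\dots,q_m$ such that
\[
\dot Y=w_{q_i}\quad\text{almost everywhere on }(s_{i-1},s_i),\qquad i=1,\dots,m.
\]
This family depends on finitely many parameters and does not depend on $g$. We denote by $\overline\Y_m(t,x)$ the set of $W^{1,1}$ limits of sequences in $\Y_m(t,x)$ with uniformly bounded derivatives. If $g$ is continuous, $I_t$ converges along such sequences, so that
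\begin{equation}\label{closure}
\inf_{Y\in\overline\Y_m(t,x)}J_t(Y)=\inf_{Y\in\Y_m(t,x)}J_t(Y).
\end{equation}

Next we introduce two families of convex sets. Let $W\subset\RR^n$ be nonempty and compact, and let $t\leq\alpha\leq\beta\leq T$. We define $Z_W[\alpha,\beta]\subset\RR^{n+d}$ as the compact convex set with support function
\[
r\longmapsto\int_\alpha^\beta\max_{w\in W}r\cdot f(s,w)\,ds .
\]
Let $W^r(s)$ be the set of maximizers of $r\cdot f(s,\cdot)$ on $W$. By \eqref{Danskin} and dominated convergence, the face $Z^r_W[\alpha,\beta]$ has support function
\begin{equation}\label{face}
r'\longmapsto\int_\alpha^\beta\max_{w\in W^r(s)}r'\cdot f(s,w)\,ds .
\end{equation}
In particular, if $r'\cdot f(s,\cdot)$ is constant on $W^r(s)$ for almost every $s$, then $r'$ is orthogonal to $\dir Z_W^r[\alpha,\beta]$.

The function $\Phi_{\alpha,\beta}(q)=\int_\alpha^\beta h(s,q)\,ds$ is convex and positively homogeneous on $\Omega$. We set
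\begin{equation}\label{G}
G_q[\alpha,\beta]=\partial\Phi_{\alpha,\beta}(q)
=\{k\mid q\cdot k=\Phi_{\alpha,\beta}(q),\ \ q'\cdot k\leq\Phi_{\alpha,\beta}(q')\ \ \forall q'\in\Omega\}.
\end{equation}
Let $B$ be the ball given by Lemma~\ref{lmm-reg} for a compact neighborhood of $q$. Near $q$, the function $\Phi_{\alpha,\beta}$ is the support function of $Z_B[\alpha,\beta]$. Therefore
\begin{equation}\label{GZ}
G_q[\alpha,\beta]=Z_B^q[\alpha,\beta].
\end{equation}
If $q$ is regular, \eqref{face} shows that the only point of this set is $\int_\alpha^\beta f(s,w_q(s))\,ds$.

The next lemma shows that the extreme points of $G_q$ can be reached through regular pairs. The first half of the proof is a variant of \cite[Theorem 25.6]{Rock}.

\begin{lemma}\label{lmm-approx}
Let $q\in\Omega$ and $e\in\ext G_q[\alpha,\beta]$. There are regular pairs $q_j\to q$ such that $w_{q_j}$ converges in $L^1(\alpha,\beta)$ to a bounded function $u$ with $\int_\alpha^\beta f(s,u(s))\,ds=e$.
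\end{lemma}

\begin{proof}
We omit the interval from the notation. For regular $q'$ let $k(q')=\int f(s,w_{q'}(s))\,ds$. Let $S$ be the set of all limits of $k(q_j)$ along sequences of regular pairs $q_j\to q$. It is a compact subset of $G_q$.

Given $r\in\RR^{n+d}$, by Lemma~\ref{lmm-reg} (iii) we can choose regular pairs $q_j=q+r_j/j$ with $r_j\to r$. Since $\partial\Phi$ is monotone, $r_j\cdot(k(q_j)-k)\geq0$ for all $k\in G_q$. Passing to a subsequence, we find a point of $S$ which maximizes $r$ on $G_q$. As $r$ is arbitrary, $\co S=G_q$, and so $e\in S$.

Take now regular pairs $q_j\to q$ with $k(q_j)\to e$, and set $f_j(s)=f(s,w_{q_j}(s))$. These functions are uniformly bounded. Suppose that they are not a Cauchy sequence in $L^1$. Looking at the positive and negative parts of the components, we find indices $i_m,j_m\to\infty$ and measurable sets $D_m$ such that
\[
\int_{D_m}(f_{i_m}-f_{j_m})\,ds\to k'\neq0 .
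\]
The function equal to $f_{i_m}$ on $D_m$ and to $f_{j_m}$ elsewhere has an integral which tends to $e+k'$. Exchanging the two indices, one obtains $e-k'$. Hence $q'\cdot(e\pm k')\leq\Phi(q')$ for all $q'\in\Omega$. The choice $q'=q$ gives $q\cdot k'=0$. By \eqref{G}, both $e+k'$ and $e-k'$ belong to $G_q$, which is impossible because $e$ is extreme.

Thus $w_{q_j}$ converges in $L^1$ to a bounded function $u$, and $\int f(s,u(s))\,ds=e$ by the continuity of $L$.
\end{proof}

\section{Decomposition into extremal pieces}

A family of nonempty compact convex sets $Z[\alpha,\beta]$, $t\leq\alpha\leq\beta\leq T$, will be called \emph{additive} if, for some constant $\kappa$ and all $\alpha\leq\tau\leq\beta$,
\[
Z[\alpha,\beta]=Z[\alpha,\tau]+Z[\tau,\beta],\qquad |k|\leq\kappa(\beta-\alpha)\quad\forall k\in Z[\alpha,\beta].
\]
Such a family is Lipschitz in $\alpha$ and $\beta$ for the Hausdorff distance, and $\dir Z[\tau,\beta]\subseteq\dir Z[\alpha,\beta]$. If $Z$ is additive, so is every family of faces $Z^r$. In particular, $Z_W$ and $G_q$ are additive.

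We say that $k\in Z[\alpha,\beta]$ is \emph{$m$-decomposable} if there are times $\alpha=s_0\leq\dots\leq s_m=\beta$ such that
\[
k=e_1+\dots+e_m,\qquad e_i\in\ext Z[s_{i-1},s_i].
\]
Since degenerate intervals are allowed, this property passes from $m$ to $m+1$. A decomposition with respect to $Z^r$ is also a decomposition with respect to $Z$.

An \emph{extremal path} on $[\alpha,\beta]$ is a continuous function $e$ such that $e(\tau)\in\ext Z[\alpha,\tau]$ for every $\tau\in[\alpha,\beta]$. One always exists. Indeed, the lexicographic maximum of a compact convex set is an extreme point and is additive with respect to Minkowski sums. Hence the lexicographic maximum of $Z[\alpha,\tau]$ is a Lipschitz function of $\tau$.

\begin{lemma}\label{lmm-exit}
Let $Z$ be additive, let $k\in Z[\alpha,\beta]$ and let $e$ be an extremal path on $[\alpha,\beta]$. Then either $k=e(\beta)$, or there exist $\tau\in[\alpha,\beta)$ and $r\in\dir Z[\alpha,\beta]\bs\{0\}$ such that
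\[
k-e(\tau)\in Z^r[\tau,\beta].
\]
\end{lemma}

\begin{proof}
The set of $\tau$ such that $k-e(\tau)\in Z[\tau,\beta]$ is closed and contains $\alpha$. Let $\tau$ be its largest element. If $\tau=\beta$, then $k=e(\beta)$.

Otherwise, take $\tau_j\to\tau$ with $\tau<\tau_j\leq\beta$. Let $k_j$ be the projection of $k-e(\tau_j)$ onto $Z[\tau_j,\beta]$, and let $r_j$ be the unit vector in the direction of $k-e(\tau_j)-k_j\neq0$. Both $k$ and $e(\tau_j)+k_j$ belong to $Z[\alpha,\beta]$, so $r_j\in\dir Z[\alpha,\beta]$. Moreover,
\[
r_j\cdot(k-e(\tau_j))\geq\sigma_{Z[\tau_j,\beta]}(r_j).
\]
Any cluster point $r$ of the sequence $r_j$ has the required properties.
\end{proof}

\begin{lemma}\label{lmm-Olech}
If $Z$ is additive and $\dim Z[\alpha,\beta]\leq m$, then every point of $Z[\alpha,\beta]$ is $(m+1)$-decomposable.
\end{lemma}

\begin{proof}
The case $m=0$ is clear. In the second alternative of Lemma~\ref{lmm-exit}, $\dir Z^r[\tau,\beta]$ is contained in $\dir Z[\alpha,\beta]\cap r^\perp$, whose dimension is at most $m-1$. The claim follows by induction, applied to the family $Z^r$.
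\end{proof}

To do better we use the discount. When it is diffuse, a face satisfies two linear equations instead of one.

\begin{lemma}\label{lmm-split}
Let $d_t$ be diffuse, let $W\subset\RR^n$ be nonempty and compact, and let $r=(p,\xi)\in\RR^n\times\RR^d$. For almost every $s$, both $p\cdot w$ and $\xi\cdot L(w)$ are constant on $W^r(s)$. Consequently, $\dir Z_W^r[\alpha,\beta]$ is orthogonal to $(p,0)$ and to $(0,\xi)$.
\end{lemma}

\begin{proof}
The function $\varphi(\lambda)=\max_{w\in W}(p\cdot w-\lambda\,\xi\cdot L(w))$ is convex on $\RR$, so it is differentiable outside a countable set. Since $d_t$ is diffuse, $\varphi$ is differentiable at $d_t(s)$ for almost every $s$. For such $s$, every $w\in W^r(s)$ satisfies $\xi\cdot L(w)=-\varphi'(d_t(s))$. Then $p\cdot w$ is constant on $W^r(s)$ as well. The last assertion follows from \eqref{face}.
\end{proof}

For a nonempty compact set $W$ we use the notation
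\[
P=\co L(W),\qquad E_1=\dir\co W,\qquad E_2=\dir P,\qquad n'=\dim E_1,\qquad d'=\dim E_2,
\]
and we put $\mu(\alpha,\beta)=\int_\alpha^\beta d_t(s)\,ds$. From the support function of $Z_W[\alpha,\beta]$ one sees that $\dir Z_W[\alpha,\beta]\subseteq E_1\times E_2$, and that the projection of $Z_W[\alpha,\beta]$ onto $\RR^d$ is $-\mu(\alpha,\beta)P$.

In the following lemma an extremal path is built along which the discounted average of $L$ stays constant.

\begin{lemma}\label{lmm-path}
Let $d_t$ be diffuse, let $\min\{n',d'\}=1$ and let $\ell\in\ri P$. There is an extremal path $e$ of $Z_W$ on $[\alpha,\beta]$ such that the component of $e(\tau)$ in $\RR^d$ is $-\mu(\alpha,\tau)\ell$ for every $\tau$.
\end{lemma}

\begin{proof}
First we find $p_0\in\RR^n$ with the following property:
\begin{equation}\label{p0}
\text{for every }\xi\in E_2,\ \ W^{(p_0,\xi)}(s)\text{ is a singleton for almost every }s.
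\end{equation}
If $n'=1$, any $p_0\in E_1\bs\{0\}$ works by Lemma~\ref{lmm-split}, because $w\mapsto p_0\cdot w$ is injective on $W$.

If $d'=1$, write $E_2=\RR\xi_0$ and consider the convex function
\[
\varphi(p,\rho)=\max_{w\in W}\big(p\cdot w-\rho\,\xi_0\cdot L(w)\big).
\]
By \eqref{Danskin}, the maximizer is unique wherever $\varphi$ is differentiable. By Lemma~\ref{lmm-lines}, for almost every $p_0$ the maximizer at $(p_0,\rho)$ is unique for all but countably many $\rho$. For almost every $p_0$ it is also unique at $(p_0,0)$, since $\varphi(\cdot,0)$ is differentiable almost everywhere. We choose $p_0$ with both properties. The second one gives \eqref{p0} for $\xi=0$. The first one gives it for $\xi=\rho\xi_0$ with $\rho\neq0$, because $\rho\,d_t(s)$ avoids any given countable set for almost every $s$.

By \eqref{p0} and \eqref{face}, all the faces $Z_W^{(p_0,\xi)}[\alpha,\tau]$ with $\xi\in E_2$ are singletons.

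For $\tau>\alpha$, set $z_\tau=-\mu(\alpha,\tau)\ell$ and consider the concave function
\[
\gamma_\tau(z)=\max\{p_0\cdot v\mid (v,z)\in Z_W[\alpha,\tau]\},\qquad z\in-\mu(\alpha,\tau)P.
\]
The point $z_\tau$ is in the relative interior of the domain, so there is $\xi_\tau\in E_2$ such that
\begin{equation}\label{mult}
\gamma_\tau(z)+\xi_\tau\cdot z\leq\gamma_\tau(z_\tau)+\xi_\tau\cdot z_\tau
\qquad\forall z\in-\mu(\alpha,\tau)P.
\end{equation}
Hence every point $(v,z_\tau)$ which realizes $\gamma_\tau(z_\tau)$ lies in the singleton $Z_W^{(p_0,\xi_\tau)}[\alpha,\tau]$. This point is therefore unique and extreme. We call it $e(\tau)$, and we set $e(\alpha)=0$.

It remains to prove that $e$ is continuous. At $\alpha$ this follows from $|e(\tau)|\leq\kappa(\tau-\alpha)$. Let $\rho_0>0$ be such that $P$ contains the closed ball of radius $\rho_0$ centered at $\ell$ in $\ell+E_2$. Since $|\gamma_\tau|\leq\kappa|p_0|(\tau-\alpha)$ and $\mu(\alpha,\tau)\geq a(\tau-\alpha)$, inequality \eqref{mult} yields
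\[
|\xi_\tau|\leq\frac{2\kappa|p_0|}{a\rho_0}.
\]
Let $\tau_j\to\tau>\alpha$ and let $e^*$ be a cluster point of $e(\tau_j)$. Along a subsequence, $e(\tau_j)\to e^*$ and $\xi_{\tau_j}\to\xi$. Then $e^*$ belongs to $Z_W^{(p_0,\xi)}[\alpha,\tau]$ and its component in $\RR^d$ is $z_\tau$. So $e^*$ realizes $\gamma_\tau(z_\tau)$, that is, $e^*=e(\tau)$.
\end{proof}

Let us define
\[
\nu(n',d')=\begin{cases}n'+1&\text{if }\min\{n',d'\}\leq1,\\ n'+d'&\text{otherwise.}\end{cases}
\]
This function is nondecreasing in each variable. For a diffuse discount, the number in \eqref{N} is $N=\nu(n,d-1)$.

\begin{proposition}\label{prop-W}
Let $d_t$ be diffuse and let $W\subset\RR^n$ be nonempty and compact. Every $k\in Z_W[\alpha,\beta]$ is $\nu(n',d')$-decomposable.
\end{proposition}

\begin{proof}
We argue by induction on $n'+d'$, for all $W$ and all intervals. If $d'=0$, Lemma~\ref{lmm-Olech} gives the result. So let $d'\geq1$, which implies $n'\geq1$, and let $\alpha<\beta$.

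If $r=(p,0)$ or $r=(0,\xi)$, the set $W'=W^r(s)$ does not depend on $s$, and $Z_W^r=Z_{W'}$ by \eqref{face}. Passing from $W$ to $W'$ increases neither dimension. It lowers $n'$ when $r=(p,0)$ with $p\in E_1\bs\{0\}$, and it lowers $d'$ when $r=(0,\xi)$ with $\xi\in E_2\bs\{0\}$.

Write $k=(v,-\mu(\alpha,\beta)\ell)$ with $\ell\in P$. If $\ell\notin\ri P$, some $\xi\in E_2\bs\{0\}$ attains its minimum on $P$ at $\ell$. Then $k\in Z_W^{(0,\xi)}[\alpha,\beta]$ and the induction hypothesis applies. So we can assume $\ell\in\ri P$.

We apply Lemma~\ref{lmm-exit}, using the path of Lemma~\ref{lmm-path} if $\min\{n',d'\}=1$ and any extremal path otherwise. If $k=e(\beta)$, there is nothing to prove. In the other case,
\[
k'=k-e(\tau)\in Z_W^r[\tau,\beta],\qquad \tau<\beta,\qquad r=(p,\xi)\in (E_1\times E_2)\bs\{0\},
\]
and it suffices to show that $k'$ is $(\nu(n',d')-1)$-decomposable.

If $\min\{n',d'\}=1$, then $p\neq0$. Indeed, the component of $k'$ in $\RR^d$ is $-\mu(\tau,\beta)\ell$. If $p$ were zero, $\xi\in E_2\bs\{0\}$ would attain its minimum on $P$ at the relatively interior point $\ell$, which is impossible.

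Suppose that $n'=1$. Since $p\neq0$, Lemma~\ref{lmm-split} shows that $W^r(s)$ is a singleton for almost every $s$. So $Z_W^r[\tau,\beta]=\{k'\}$ and $k'$ is $1$-decomposable, as required.

Suppose that $n'\geq2$, so that $\nu(n',d')=n'+d'$. There are three possibilities.
\begin{itemize}
\item If $\xi=0$, by induction $k'$ is $\nu(n'-1,d')$-decomposable, and $\nu(n'-1,d')\leq n'+d'-1$.
\item If $p=0$, then $d'\geq2$. By induction $k'$ is $\nu(n',d'-1)$-decomposable, and $\nu(n',d'-1)=n'+d'-1$.
\item If $p\neq0$ and $\xi\neq0$, then $\dim Z_W^r[\tau,\beta]\leq n'+d'-2$ by Lemma~\ref{lmm-split}. By Lemma~\ref{lmm-Olech}, $k'$ is $(n'+d'-1)$-decomposable.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop-G}
For every $q\in\Omega$, every point of $G_q[t,T]$ is $N$-decomposable with respect to $G_q$, where $N$ is given by \eqref{N}.
\end{proposition}

\begin{proof}
Let $q=(p,\zeta)$ and recall \eqref{GZ}. Since $q\neq0$, the dimension of $G_q[t,T]$ is at most $n+d-1$. Lemma~\ref{lmm-Olech} gives $n+d$ pieces for any discount.

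Let $d_t$ be diffuse. If $p=0$, then $G_q=Z_W$, where $W$ is the compact set of minimizers of $L_\zeta$. Here $n'\leq n$ and $d'\leq d-1$, so Proposition~\ref{prop-W} applies. If $p\neq0$ and $n=1$, Lemma~\ref{lmm-split} shows that $q$ is regular, and $G_q[t,T]$ is a singleton. If $p\neq0$ and $n\geq2$, the same lemma gives $\dim G_q[t,T]\leq n+d-2$, and Lemma~\ref{lmm-Olech} gives $n+d-1\leq N$ pieces.
\end{proof}

\section{Hopf-Lax formula}

One more lemma is needed for the formula. It says that, once the final point is fixed, every running cost is almost dominated by one supported by a weight in $\inte C^+$. This is in the spirit of the density theorem of Arrow, Barankin and Blackwell \cite{ABB}.

\begin{lemma}\label{lmm-dom}
Let $y\in A(t,x)$ with $L(\dot y)$ integrable, and set
\[
v=y(T)-x,\qquad c=\int_t^Td_t(s)L(\dot y(s))\,ds .
\]
For every $\epsilon>0$ there exist $q\in\Omega$ and $c'\in\RR^d$ such that $(v,-c')\in G_q[t,T]$ and $\dist(c-c',C)\leq\epsilon$.
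\end{lemma}

\begin{proof}
Write $\Phi=\Phi_{t,T}$ and consider the closed convex sets
\[
K=\{k\in\RR^{n+d}\mid q\cdot k\leq\Phi(q)\ \ \forall q\in\Omega\},\qquad
K_{v'}=\{z\in\RR^d\mid(v',-z)\in K\}.
\]
The set $G_q[t,T]$ is nonempty, so by \eqref{G} it is the set of maximizers of $q$ on $K$. Moreover, $K$ contains $\int_t^Tf(s,u(s))\,ds$ whenever the integrand is integrable. Thus $c\in K_v$, and constant functions $u$ show that every $K_{v'}$ is nonempty.

For all $v'$ we have
\begin{equation}\label{below}
\zeta\cdot z\geq-\Phi(0,\zeta)\qquad\forall z\in K_{v'},\ \forall\zeta\in\inte C^+ .
\end{equation}
Using \eqref{below} for $\zeta$ near $\zeta_0$, one sees that the sublevel sets of $z\mapsto\zeta_0\cdot z$ in $K_v$ are compact. Therefore, for $\delta>0$, the convex $C^1$ function
\[
\Psi(z)=\tfrac12\dist(c-z,C)^2+\delta\,\zeta_0\cdot z
\]
has a minimizer $c'$ on $K_v$. From $\Psi(c')\leq\Psi(c)$ and \eqref{below} we obtain
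\[
\tfrac12\dist(c-c',C)^2\leq\delta\big(\zeta_0\cdot c+\Phi(0,\zeta_0)\big),
\]
which gives the required estimate for small $\delta$.

Let $\pi_C$ be the projection onto $C$. Since $\pi_C(z)-z\in C^+$ for every $z$,
\[
\zeta=\nabla\Psi(c')=\pi_C(c-c')-(c-c')+\delta\zeta_0\in\inte C^+ .
\]
By the first order condition, $c'$ minimizes $z\mapsto\zeta\cdot z$ on $K_v$.

The function $\gamma(v')=\inf\{\zeta\cdot z\mid z\in K_{v'}\}$ is convex, and it is finite on $\RR^n$ by \eqref{below}. Take $p\in\partial\gamma(v)$. For every $(v',-z)\in K$,
\[
p\cdot v'-\zeta\cdot z\leq p\cdot v'-\gamma(v')\leq p\cdot v-\gamma(v)=p\cdot v-\zeta\cdot c'.
\]
So $(v,-c')$ maximizes $q=(p,\zeta)$ on $K$, which means that $(v,-c')\in G_q[t,T]$.
\end{proof}

We are ready to prove the main result.

\begin{theorem}[Hopf-Lax formula]\label{thm-HL}
Assume (h1)--(h3) and let $N$ be given by \eqref{N}. If $g$ is continuous, then $\Y_N(t,x)$ is an infimizer:
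\begin{equation}\label{HL}
U(t,x)=\inf_{Y\in\Y_N(t,x)}J_t(Y).
\end{equation}
Explicitly, $U(t,x)$ is the closure of the union of the sets
\[
\sum_{i=1}^N\int_{s_{i-1}}^{s_i}d_t(s)L(w_{q_i}(s))\,ds
+d_t(T)\,g\left(x+\sum_{i=1}^N\int_{s_{i-1}}^{s_i}w_{q_i}(s)\,ds\right)+C
\]
over all times $t=s_0\leq\dots\leq s_N=T$ and all regular pairs $q_i=(p_i,\zeta_i)$, where $w_{q_i}(s)=\nabla L_{\zeta_i}^*(p_i/d_t(s))$.

For an arbitrary function $g$, formula \eqref{HL} holds with $\overline\Y_N(t,x)$ in place of $\Y_N(t,x)$.
\end{theorem}

\begin{proof}
By \eqref{closure}, it is enough to prove the last statement. Let $V$ be the infimum of $J_t$ over $\overline\Y_N(t,x)$. Clearly $V\subseteq U(t,x)$.

Conversely, let $y\in A(t,x)$ with $J_t(y)\neq\emptyset$ and let $\epsilon>0$. Take $v$, $c$, $q$ and $c'$ as in Lemma~\ref{lmm-dom}. By Proposition~\ref{prop-G}, there are times $t=s_0\leq\dots\leq s_N=T$ such that
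\[
(v,-c')=e_1+\dots+e_N,\qquad e_i\in\ext G_q[s_{i-1},s_i].
\]
Lemma~\ref{lmm-approx} provides on each interval a function $u_i$ with $\int_{s_{i-1}}^{s_i}f(s,u_i(s))\,ds=e_i$. Let $Y\in A(t,x)$ be the arc with $\dot Y=u_i$ on $(s_{i-1},s_i)$. Each $u_i$ is an $L^1$ limit of functions $w_{q_j}$ with $q_j\to q$, and these are uniformly bounded by Lemma~\ref{lmm-reg} (i). Hence $Y\in\overline\Y_N(t,x)$. By construction,
\[
Y(T)=x+v=y(T),\qquad\int_t^Td_t(s)L(\dot Y(s))\,ds=c'.
\]
The terminal costs of $y$ and $Y$ coincide, so $I_t(y)-I_t(Y)=c-c'$ and
\[
\dist(I_t(y),V)\leq\dist(I_t(y),I_t(Y)+C)\leq\epsilon .
\]
Since $\epsilon$ is arbitrary and $V\in\F(\RR^d,C)$, we conclude that $J_t(y)=I_t(y)+C\subseteq V$. This proves $U(t,x)\subseteq V$.
\end{proof}

In the strictly convex case no concatenation is needed.

\begin{corollary}\label{cor-one}
Assume (h1)--(h3) and let $L_\zeta$ be strictly convex for every $\zeta\in\inte C^+$. For an arbitrary function $g$,
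\[
U(t,x)=\inf_{(p,\zeta)\in\Omega}J_t(Y_{t,x,p,\zeta}).
\]
\end{corollary}

\begin{proof}
Every $q=(p,\zeta)\in\Omega$ is regular, so $G_q[t,T]$ is a singleton. In the previous proof one can then take $Y=Y_{t,x,p,\zeta}$.
\end{proof}

The next corollary contains formula \eqref{Visetti} and identifies its right-hand side for every $g$.

\begin{corollary}\label{cor-V}
Assume (h1) and (h3), and let $L_\zeta$ be strictly convex and coercive for every $\zeta\in C^+\bs\{0\}$. For an arbitrary function $g$,
\[
\sup_{\zeta\in C^+\bs\{0\}}\left(\inf_{p\in\RR^n}J_t(Y_{t,x,p,\zeta})\oplus H^+(\zeta)\right)=\cl\co U(t,x).
\]
If $g_\zeta$ is convex for every $\zeta\in C^+$, this set is $U(t,x)$.
\end{corollary}

\begin{proof}
Fix $\zeta\in C^+\bs\{0\}$. Corollary~\ref{cor-one}, applied with $d=1$ to $L_\zeta$ and $g_\zeta$, gives
\[
\inf\{\zeta\cdot z\mid z\in U(t,x)\}=\inf_{p\in\RR^n}\zeta\cdot I_t(Y_{t,x,p,\zeta}).
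\]
So the term with index $\zeta$ in the supremum is $U(t,x)\oplus H^+(\zeta)$. Since $U(t,x)$ is nonempty and $U(t,x)+C=U(t,x)$, the separation theorem shows that the intersection of these sets is $\cl\co U(t,x)$.

If the functions $g_\zeta$ are convex, then
\[
\lambda J_t(y_1)+(1-\lambda)J_t(y_2)\subseteq J_t(\lambda y_1+(1-\lambda)y_2)
\]
for $0<\lambda<1$, and the closed set $U(t,x)$ is convex.
\end{proof}

\begin{example}\label{ex}
Let $n=1$, $d=2$, $C=\RR^2_+$ and $L(w)=(w^2,w^2)$. For any discount, set $\theta=\int_t^Tds/d_t(s)$ and
\[
g(x+v)=-\frac{2}{\theta\,d_t(T)}\,(v^+,v^-),
\]
where $v^\pm=\max\{\pm v,0\}$. By the Cauchy-Schwarz inequality, the minimum of $\int_t^Td_t\,\dot y^2\,ds$ under the condition $y(T)=x+v$ is $v^2/\theta$. Hence
\[
\theta\,U(t,x)=\cl\bigcup_{v\in\RR}\big((v^2-2v^+,\,v^2-2v^-)+C\big).
\]
Every point of this set has a nonnegative coordinate. The set contains $(-\frac34,\frac14)$ and $(\frac14,-\frac34)$, but not their midpoint. So \eqref{Visetti} fails, although $L$ is quadratic and $g$ is Lipschitz.
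\end{example}

We now remove hypothesis (h2). For $\epsilon>0$ let $L^\epsilon=L+\epsilon\phi\,c_0$, where $\phi(w)=|w|^2+|L(w)|^2$. This Lagrangian satisfies (h2). We denote by $\Y_m^\epsilon(t,x)$ the families of arcs associated with it.

\begin{corollary}\label{cor-free}
Let $L$ and $g$ be any continuous functions and assume (h3). Then
\[
U(t,x)=\inf_{\epsilon>0}\ \inf_{Y\in\Y_N^\epsilon(t,x)}J_t(Y).
\]
If $L_\zeta$ is convex for every $\zeta\in C^+$, the same holds with $\phi(w)=|w|^2$ and $N=1$.
\end{corollary}

\begin{proof}
Let $V$ be the right-hand side, and let $I_t^\epsilon$ be the vector cost associated with $L^\epsilon$. For Lipschitz arcs, $I_t^\epsilon(Y)\in I_t(Y)+C$. If $y$ is Lipschitz, Theorem~\ref{thm-HL} (or Corollary~\ref{cor-one} in the convex case) applied to $L^\epsilon$ therefore gives $I_t^\epsilon(y)\in V$. Letting $\epsilon\to0$, we get $J_t(y)\subseteq V$.

Now let $y$ be any arc and let $z\in J_t(y)$ correspond to an integrable selection $F$. On the set where $|\dot y|>j$, replace $\dot y$ with $0$ and $F$ with $d_tL(0)$. This produces Lipschitz arcs $y_j$ and points $z_j\in J_t(y_j)\subseteq V$. By dominated convergence and the continuity of $g$, we have $z_j\to z$. Thus $U(t,x)\subseteq V$, and the opposite inclusion is obvious.
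\end{proof}

\begin{remark}\label{rmk-het}
For $C=\RR^d_+$, each objective may have its own discount. Replace $d_t(s)$ with a diagonal matrix $\Lambda_t(s)$ whose diagonal entries satisfy (h3). Then $h(s,q)=H(p,\Lambda_t(s)\zeta)$, and $\Lambda_t(s)\zeta$ stays in a compact subset of $\inte C^+$ when $\zeta$ does. The proofs of Lemmas~\ref{lmm-reg}, \ref{lmm-approx}, \ref{lmm-exit}, \ref{lmm-Olech} and \ref{lmm-dom} carry over, with $w_q(s)=\nabla L^*_{\Lambda_t(s)\zeta}(p)$. Hence Theorem~\ref{thm-HL} holds with $N=n+d$, and Corollary~\ref{cor-one} holds as stated.
\end{remark}

\section{Optimality of the number of pieces}

In this section we show that $N$ cannot be replaced by $N-1$, even for a convex terminal cost. The three cases of \eqref{N} are reduced to the following criterion.

\begin{lemma}\label{lmm-crit}
Assume (h1)--(h3) and suppose that, for some $\kappa>0$,
\begin{equation}\label{quad}
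|L(w)|\leq\kappa(1+|w|^2),\qquad L_{\zeta_0}(w)\geq\kappa^{-1}|w|^2-\kappa .
\end{equation}
Let $q_0=(p_0,\zeta_0)$ and $m\geq2$. Suppose that there are a set $D\subseteq[t,T]$ of positive measure, a bounded measurable function $\omega:D\to(0,\infty)$, points $w_1,\dots,w_m\in\RR^n$ and affinely independent points $k_1,\dots,k_m\in\RR^{n+d}$ with these properties:
\begin{itemize}
\item[(a)] For $s\notin D$, $M(s,q_0)$ is a singleton. For $s\in D$,
\[
M(s,q_0)=\{\omega(s)w_1,\dots,\omega(s)w_m\},\qquad f(s,\omega(s)w_i)=\omega(s)k_i .
\]
\item[(b)] For every regular $q$ there is an index $i$ such that, for almost every $s\in D$, $\omega(s)w_i$ is a point of $M(s,q_0)$ nearest to $w_q(s)$.
\end{itemize}
Then there is a Lipschitz function $g$, with $g_\zeta$ convex for all $\zeta\in C^+$, such that $\Y_{m-1}(t,x)$ is not an infimizer.
\end{lemma}

\begin{proof}
Take $y_0\in A(t,x)$ such that $\dot y_0(s)\in M(s,q_0)$ almost everywhere and, for each $i$, $\dot y_0=\omega w_i$ on a subset of $D$ of positive measure. Define
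\[
g(x')=\frac{|x'-y_0(T)|-p_0\cdot(x'-y_0(T))}{d_t(T)}\,c_0,\qquad
\Delta(s,w)=h(s,q_0)-q_0\cdot f(s,w)\geq0 .
\]
For every Lipschitz arc $Y\in A(t,x)$,
\begin{equation}\label{gap}
\zeta_0\cdot(I_t(Y)-I_t(y_0))=\int_t^T\Delta(s,\dot Y(s))\,ds+|Y(T)-y_0(T)|.
\end{equation}

Suppose that $\Y_{m-1}(t,x)$ is an infimizer. Then there are $Y_j\in\Y_{m-1}(t,x)$ and $c_j\in C$ with $I_t(Y_j)+c_j\to I_t(y_0)$. Set $\Delta_j(s)=\Delta(s,\dot Y_j(s))$. By \eqref{gap}, $\Delta_j\to0$ in $L^1$, $Y_j(T)\to y_0(T)$ and $\zeta_0\cdot c_j\to0$. Since $\zeta_0\in\inte C^+$, also $c_j\to0$. It follows that
\begin{equation}\label{conv}
\int_t^Tf(s,\dot Y_j(s))\,ds\to\int_t^Tf(s,\dot y_0(s))\,ds .
\end{equation}

Let $u_j(s)$ be a point of $M(s,q_0)$ nearest to $\dot Y_j(s)$. By (b), it can be chosen so that $u_j/\omega$ is constant on the intersection of $D$ with each of the $m-1$ pieces of $Y_j$. Outside $D$ we have $u_j=\dot y_0$.

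Along a subsequence, $\Delta_j(s)\to0$ for almost every $s$. For such $s$ the sequence $\dot Y_j(s)$ is bounded, and its cluster points are in $M(s,q_0)$. Therefore
\[
F_j(s)=|f(s,\dot Y_j(s))-f(s,u_j(s))|\to0 .
\]
By \eqref{quad}, $F_j\leq\kappa'(1+\Delta_j)$ for some constant $\kappa'$. Thus $F_j\leq\min\{F_j,\kappa'\}+\kappa'\Delta_j$, and $F_j\to0$ in $L^1$. Together with \eqref{conv}, this gives
\[
\frac{\int_Df(s,u_j(s))\,ds}{\int_D\omega(s)\,ds}\to\frac{\int_Df(s,\dot y_0(s))\,ds}{\int_D\omega(s)\,ds}.
\]
By (a), each term on the left is a convex combination of at most $m-1$ of the points $k_i$. So it lies on the relative boundary of the simplex $\co\{k_1,\dots,k_m\}$. The limit lies in the relative interior of this simplex, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm-sharp}
Let $n$, $d$, $C$ and a discount $d_t$ satisfying (h3) be given, and let $N$ be as in \eqref{N}. There exist a continuous $L$ and a Lipschitz $g$, with $L_\zeta$ coercive and $g_\zeta$ convex for every $\zeta\in C^+\bs\{0\}$, such that
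\[
\inf_{Y\in\Y_{N-1}(t,x)}J_t(Y)=\inf_{Y\in\overline\Y_{N-1}(t,x)}J_t(Y)\neq U(t,x).
\]
\end{theorem}

\begin{proof}
By \eqref{closure}, it suffices to verify the hypotheses of Lemma~\ref{lmm-crit} with $m=N$. In each case we take
\[
L(w)=\psi(w)c_0+b(w),\qquad \psi:\RR^n\to\RR,\quad b:\RR^n\to\zeta_0^\perp,
\]
so that $L_{\zeta_0}=\psi$. The bounds \eqref{quad} and the coercivity of all the $L_\zeta$ will be clear from the construction.

\medskip\noindent\emph{Case 1: $d_t$ is not diffuse and $N=n+d$.}
Let $D=\{s\mid d_t(s)=\lambda\}$ be a level set of positive measure, and let $\omega=1$. The space $\RR^n\times\zeta_0^\perp$ has dimension $N-1$. We choose in it $N$ affinely independent points $(w_i,b_i)$ with the $w_i$ distinct, and then $p_0$ such that the numbers $p_0\cdot w_i$ are distinct. Let $b$ be bounded and continuous with $b(w_i)=b_i$, and set
\[
\delta(w)=\min_i|w-w_i|,\qquad
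\psi(w)=\frac{p_0\cdot w}{\lambda}+\frac{|p_0|}{a}\,\delta(w)+\delta(w)^2 .
\]
Then
\[
\frac{q_0\cdot f(s,w)}{d_t(s)}=\left(\frac1{d_t(s)}-\frac1\lambda\right)p_0\cdot w-\frac{|p_0|}{a}\,\delta(w)-\delta(w)^2 .
\]
The coefficient in parentheses has absolute value at most $1/a$, so only the points $w_i$ can be maximizers. All of them are maximizers for $s\in D$, and exactly one is for $s\notin D$.

The points $k_i=(w_i,-\lambda L(w_i))$ are affinely independent, because a linear map sends them to the points $(w_i,b_i)$. This proves (a). Property (b) holds because every $w_q$ is constant on $D$.

\medskip\noindent\emph{Case 2: $N=n+1$.}
Choose affinely independent points $w_1,\dots,w_{n+1}\in\RR^n$ and define $\delta$ as before. Take $\psi=\delta^2$, $b=0$, $p_0=0$, $D=[t,T]$ and $\omega=1$. Then (a) holds with $k_i=(w_i,0)$.

Let $q=(p,\zeta)$ be regular, let $s$ be such that $M(s,q)=\{w\}$, and let $w_i$ be nearest to $w$. For $j\neq i$, the point $w'=w+w_j-w_i$ satisfies $\delta(w')\leq\delta(w)$. Since $w$ is the only maximizer, $p\cdot w'<p\cdot w$, that is, $p\cdot w_j<p\cdot w_i$. So $i$ is determined by $p$ alone, and (b) holds.

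\medskip\noindent\emph{Case 3: $n,d\geq2$ and $N=n+d-1$.}
Fix a unit vector $p_0$. The affine space $\{w\mid p_0\cdot w=1\}\times\zeta_0^\perp$ has dimension $N-1$. We choose in it $N$ affinely independent points $(w_i,b_i)$ with the $w_i$ distinct, which is possible because $n\geq2$. Let $\Gamma$ be the union of the lines $\RR w_i$, and set
\[
\psi(w)=\tfrac12(p_0\cdot w)^2+\dist(w,\Gamma)^2 .
\]
This function is homogeneous of degree two and positive outside the origin.

The $w_i$ lie on distinct rays, so there is a continuous function $b$, positively homogeneous of degree two, with $b(w_i)=b_i$. Multiplying $b$ and the $b_i$ by a small positive number, we can assume that $L(w)\in\inte C$ for all $w\neq0$. Then every $L_\zeta$ with $\zeta\in C^+\bs\{0\}$ grows quadratically.

We have
\[
q_0\cdot f(s,w)=\frac1{2d_t(s)}-\frac{d_t(s)}2\left(p_0\cdot w-\frac1{d_t(s)}\right)^2-d_t(s)\dist(w,\Gamma)^2 .
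\]
Hence the maximizers are exactly the points $w_i/d_t(s)$. By homogeneity, for every $u\in\RR^n$,
\begin{equation}\label{hom}
f\left(s,\frac{u}{d_t(s)}\right)=\frac{1}{d_t(s)}\,(u,-L(u)).
\end{equation}
So (a) holds with $D=[t,T]$, $\omega=1/d_t$ and $k_i=(w_i,-L(w_i))$. These points are affinely independent as in Case 1.

By \eqref{hom}, for every regular $q$ there is a vector $u_q$ such that $w_q(s)=u_q/d_t(s)$. Choosing a point $w_i$ nearest to $u_q$, we obtain (b).
\end{proof}

\section{Conclusions}

Linear scalarization of the total cost only sees the closed convex hull of the value set, and this is why formula \eqref{Visetti} needs convexity. Scalarizing the running cost alone, with the final point fixed, gives a finite dimensional family of arcs which generates the value set itself, for every terminal cost. If the Lagrangian is not convex, these arcs have to be concatenated. The number of pieces needed in the worst case is exactly the one in \eqref{N}. It depends on the discount only through the presence of a level set of positive measure.

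Some questions remain open. When the objectives have different discounts, Remark~\ref{rmk-het} gives $n+d$ pieces, but we do not know the optimal number for a given family of discounts. The Lagrangians used in Theorem~\ref{thm-sharp} are nonsmooth and special, and it would be interesting to find the number of pieces needed for a generic smooth one.

\begin{thebibliography}{99}

\bibitem{AK} \textsc{R.D.~Anderson, V.L.~Klee,} \emph{Convex functions and upper semi-continuous collections}, Duke Mathematical Journal \textbf{19} (1952), 349--357.

\bibitem{ABB} \textsc{K.J.~Arrow, E.W.~Barankin, D.~Blackwell,} \emph{Admissible points of convex sets}. In: Contributions to the Theory of Games II, Princeton University Press 1953, 87--91.

\bibitem{Federer} \textsc{H.~Federer,} \emph{Geometric Measure Theory}, Springer 1969.

\bibitem{Guigue} \textsc{A.~Guigue,} \emph{Set-valued return function and generalized solutions for multiobjective optimal control problems (MOC)}, arXiv:1110.1352.

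\bibitem{Survey} \textsc{A.H.~Hamel, F.~Heyde, A.~L\"ohne, B.~Rudloff, C.~Schrage,} \emph{Set optimization -- A rather short introduction}. In: Set Optimization and Applications -- The State of the Art, Springer 2015, 65--141.

\bibitem{HV} \textsc{A.H.~Hamel, D.~Visetti,} \emph{The value functions approach and Hopf-Lax formula for multiobjective costs via set optimization}, Journal of Mathematical Analysis and Applications \textbf{483} (2020), 123605.

\bibitem{HL} \textsc{F.~Heyde, A.~L\"ohne,} \emph{Solution concepts in vector optimization: a fresh look at an old story}, Optimization \textbf{60} (2011), 1421--1440.

\bibitem{Hopf} \textsc{E.~Hopf,} \emph{Generalized solutions of non-linear equations of first order}, Journal of Mathematics and Mechanics \textbf{14} (1965), 951--973.

\bibitem{IZ} \textsc{M.~\.I\c{s}eri, J.~Zhang,} \emph{Set-valued Hamilton-Jacobi-Bellman equations}, arXiv:2311.05727.

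\bibitem{Lax} \textsc{P.D.~Lax,} \emph{Hyperbolic systems of conservation laws II}, Communications on Pure and Applied Mathematics \textbf{10} (1957), 537--566.

\bibitem{LCLD} \textsc{S.~Liu, P.~Chen, Y.~Lee, J.~Darbon,} \emph{Algorithms and differential game representations for exploring nonconvex Pareto fronts in high dimensions}, arXiv:2602.11515.

\bibitem{Olech66} \textsc{C.~Olech,} \emph{Extremal solutions of a control system}, Journal of Differential Equations \textbf{2} (1966), 74--101.

\bibitem{Olech67} \textsc{C.~Olech,} \emph{Lexicographical order, range of integrals and ``bang-bang'' principle}. In: Mathematical Theory of Control, Academic Press 1967, 35--45.

\bibitem{RZ} \textsc{J.P.~Rinc\'on-Zapatero,} \emph{Hopf-Lax formula for variational problems with non-constant discount}, Journal of Geometric Mechanics \textbf{1} (2009), 357--367.

\bibitem{Rock} \textsc{R.T.~Rockafellar,} \emph{Convex Analysis}, Princeton University Press 1970.

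\bibitem{V} \textsc{D.~Visetti,} \emph{The Hopf-Lax formula for multiobjective costs with non-constant discount via set optimization}, arXiv:2105.02157.

\end{thebibliography}
\end{document}
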